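# Symmetric Quasiconcave Minimization via Low-Rank Reduction: A Black-Box Converse and Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function plus a symmetric quasiconcave function $g$ of $k$ affine functions (or of $k$ convex functions, if $g$ is nondecreasing), when $k$ is not fixed. Keeping the $m$ largest and $m$ smallest arguments of $g$ and averaging the others gives at most $k^{2m}$ problems of rank $2m+1$. We prove a converse that needs no regularity of $g$. If $k$ is large and some algorithm guarantees error $\varepsilon$ while accessing the feasible set only through $k^c$ convex programs, then this reduction with $m=O(c+1)$ loses at most $6\varepsilon$. For objectives in the unit cube with polynomially bounded Lipschitz constants, this characterizes when polynomially many convex programs suffice for every fixed error. Under a dimension-free continuity assumption we find the exact degree of the polynomial, except at a sequence of threshold errors. Under the Strong Exponential Time Hypothesis, this degree also bounds from below the time exponent on explicit polytopes. For a convex function plus a product of $k$ convex functions with values in $[0,1]$, the degree is within 1 of $1/(2e^2\varepsilon)$.

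**Key words:** Quasiconcave minimization, multiplicative programming, low-rank nonconvexity, majorization, oracle complexity.

## 1. Introduction

This paper deals with Symmetric Quasiconcave Minimization problems

$$(SQM)\qquad \min_{x\in G}\ \Big(f(x)=f_0(x)+g(F(x))\Big),\qquad F=(f_1,\dots,f_k).$$

Here $k\ge2$, the set $G\subset\mathbb R^n$ is nonempty, compact and convex, and $f_0$ is convex on $\mathbb R^n$. The function $g$ is quasiconcave on a convex set $D\supseteq F(G)$, and both $D$ and $g$ are invariant under permutations of the coordinates. We assume one of the following:

- (A) $f_1,\dots,f_k$ are affine;
- (B) $f_1,\dots,f_k$ are convex on $\mathbb R^n$, $D=[0,1]^k$, and $g$ is nondecreasing.

A feasible point is *$\varepsilon$-optimal* if its value exceeds the optimal value $f^*$ by at most $\varepsilon$.

The choice $g(y)=\prod_i y_i$ gives the Generalized Convex Multiplicative Programming problem $(GCMP)$ of Jaumard, Meyer and Tuy [13]. Extending Kuno *et al.* [17], they reduce it to a quasiconcave problem in $\mathbb R^k$ whose objective is evaluated by a convex program. Their iteration counts hardly depend on $n$ but grow quickly with $k$. On one family of test problems the averages are about 23, 249, 3046 and 124634 for $k=2,3,4,5$.

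Such methods rest on the low-rank principle developed in Konno *et al.* [16]: a problem is manageable when its nonconvexity involves only a few functions. Exact solution is NP-hard already for two affine factors (Matsui [19]). For fixed rank, fully polynomial approximation schemes are known for large classes of objectives; see Depetrini and Locatelli [8], Goyal and Ravi [11], and Mittal and Schulz [20]. Their cost is exponential in the rank.

When the rank is unbounded, sparsification gives polynomial or quasi-polynomial schemes under various sufficient conditions; see Barman [2], Cheng *et al.* [6], and Bernasconi *et al.* [3]. Black-box lower bounds are known for particular objectives, notably norm maximization (Brieden *et al.* [4]). We know of no earlier explicit condition that is necessary and sufficient for symmetric quasiconcave objectives.

We ask for which $g$ polynomially many convex programs suffice, and whether there is any way to achieve this other than reducing the rank. We prove three results.

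1. **A converse to the low-rank principle** (Theorem 6). Consider any symmetric quasiconcave $g$ and any adaptive, randomized algorithm that sees $G$ through $k^c$ convex programs. For large $k$, one fixed reduction to rank $O(c+1)$ has at most six times its error. With a polynomial Lipschitz bound, this gives a necessary and sufficient condition for polynomial complexity (Corollary 7).
2. **Exact exponents** (Theorems 10 and 11). For objectives with a dimension-free continuity property, we determine the degree of the polynomial for every error outside a sequence of thresholds. Under the Strong Exponential Time Hypothesis (SETH), no algorithm that reads the linear constraints has a smaller time exponent.
3. **Arbitrarily many factors** (Theorem 13). If the factors take values in $[0,1]$, then $(GCMP)$ can be solved to any fixed additive error with polynomially many of the convex programs used in [13]. Away from the thresholds, the degree is optimal.

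Several ingredients come from earlier work. Hiding a point outside a convex body is a standard lower-bound device [4], and Vondrák [22] derives hardness from the loss under symmetrization in submodular maximization. Our mixing argument uses the permanent inequality of Carlen *et al.* [5], which Eberhard [10] applied to products of dense sets of permutations. Separating large from small matrix entries also occurs in Keevash *et al.* [15]. Codes are used to obtain computational lower bounds from query bounds in [9], and to create gaps under SETH in [1, 14]. Treating a few factors exactly and the others by Poisson approximation is in the spirit of [7].

Section 2 describes the reduction, and Section 3 proves the converse. Exact exponents are derived in Section 4 and applied to multiplicative programs in Section 5. All logarithms are natural.

## 2. Reduction to Low-Rank Minimization

For $x,y\in\mathbb R^k$, write $x\prec y$ if the two vectors have the same sum and, for each $j$, the $j$ largest coordinates of $x$ add up to at most those of $y$. Equivalently, $x$ is a convex combination of permutations of $y$ (see [18]). Symmetry and quasiconcavity therefore give

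$$x\prec y,\quad y\in D\quad\Longrightarrow\quad x\in D,\quad g(x)\ge g(y).\tag{1}$$

For a proper subset $S$ of $\{1,\dots,k\}$, let $\Pi_S$ be the symmetric matrix that keeps the coordinates in $S$ and replaces the others by their mean. Then $\Pi_Sy\prec y$.

If $k>2m$, put $y^{(m)}=\Pi_Sy$, where $S$ indexes the $m$ largest and the $m$ smallest coordinates of $y$. If $k\le2m$, put $y^{(m)}=y$. Define the *averaging loss*

$$\delta_m(g)=\sup_{y\in D}\big(g(y^{(m)})-g(y)\big).\tag{2}$$

The function $f_0+g(\Pi_SF)$ is an upper bound on $f$, and its nonconvex part depends on only $|S|+1$ functions. Minimizing it for every $S$ of size $\min\{2m,k-1\}$ loses at most $\delta_m(g)$. If $D\subseteq[0,1]^k$, these low-rank problems can be treated on a grid of step $1/q$.

**Algorithm AVG$(m,q)$**

Step 0 **(enumeration)**: list all pairs $(S,z)$ with $|S|=\min\{2m,k-1\}$ and $z=(z_0,(z_i)_{i\in S})\in\{1/q,2/q,\dots,1\}^{|S|+1}$. Let $\bar f_S$ be the mean of the $f_i$ with $1\le i\le k$, $i\notin S$.

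Step 1 **(convex programs)**: for each pair, minimize $f_0$ over the points of $G$ with $f_i\le z_i$ $(i\in S)$ and $\bar f_S\le z_0$. In case (A), also impose $f_i\ge z_i-1/q$ $(i\in S)$ and $\bar f_S\ge z_0-1/q$.

Step 2 **(selection)**: among the solutions found, return one with the least value of $f$.

PROPOSITION 1. *Suppose that $D\subseteq[0,1]^k$ and that $g$ is $\lambda$-Lipschitz for $\|\cdot\|_\infty$. Then AVG$(m,q)$ solves at most $k^{2m}q^{2m+1}$ convex programs and returns a $(\delta_m(g)+\lambda/q)$-optimal point.*

*Proof.* The count is immediate. Let $x^*$ be optimal, and choose $S$ with $\Pi_SF(x^*)=F(x^*)^{(m)}$. Choose $z$ by rounding $f_i(x^*)$, $i\in S$, and $\bar f_S(x^*)$ up to the grid. Then $x^*$ is feasible for this program, so its solution $x$ has $f_0(x)\le f_0(x^*)$.

In case (A), $\Pi_SF(x)$ is within $1/q$ of $\Pi_SF(x^*)$. In case (B), it is bounded above by a point of $D$ with that property. In both cases (1) gives

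$$g(F(x))\le g(\Pi_SF(x))\le g(\Pi_SF(x^*))+\lambda/q\le g(F(x^*))+\delta_m(g)+\lambda/q.\qquad\blacksquare$$

## 3. Hiding and Mixing Operations

We now show that this reduction cannot be improved substantially. A successful algorithm forces $g$ to tolerate averaging over a dense set of permutations (Section 3.1). A few such averagings in succession do at least as much as the passage from $y$ to $y^{(m)}$ (Section 3.2). The converse follows (Section 3.3).

### 3.1. Hiding a Point

For lower bounds it is enough to take $f_0=0$ and $F(x)=x$.

DEFINITION 2. A *black-box algorithm* knows $g$ and $D$, but not the nonempty polytope $G\subseteq D$. In one *call*, it submits any lower semicontinuous convex function $\xi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ and receives a minimizer of $\xi$ over $G$. It may be adaptive and randomized, and all other computation is free. It *has error $\varepsilon$* if, for every $G$ and every rule for choosing minimizers, it outputs an $\varepsilon$-optimal point with probability at least $2/3$.

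One call can perform linear optimization, a membership test, or separation (by projection onto $G$). It can also solve one program of Step 1, or evaluate the parametric function of [13].

LEMMA 3. *Let $y^1,\dots,y^R\in D$, not necessarily distinct, satisfy $g(y^j)\le a$, and let $1\le T\le R$. Suppose that $g>a+\varepsilon$ at every mean of $T$ of these points with distinct indices. Then a black-box algorithm with error $\varepsilon$ and at most $N$ calls satisfies*

$$(N+1)(T-1)\ge 2R/3.$$

*Proof.* Let $G_0$ be the convex hull of all these means, and let $G_j=\operatorname{conv}(G_0\cup\{y^j\})$. By quasiconcavity, $g>a+\varepsilon$ on $G_0$.

We claim that a convex set $C$ disjoint from $G_0$ meets at most $T-1$ of the sets $G_j$. Otherwise, for $T$ indices $j$, it contains a point $\alpha_jy^j+(1-\alpha_j)z^j$ with $z^j\in G_0$ and $0<\alpha_j\le1$. Average these points with weights proportional to $1/\alpha_j$. The result lies in $C$. It is also a convex combination of the mean of the $y^j$ and of the $z^j$, so it lies in $G_0$, a contradiction.

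For each $\xi$, fix a minimizer $x_\xi$ over $G_0$. On the instance $G_j$, return $x_\xi$ whenever it is still a minimizer. This fails only if $G_j$ meets the convex set $\{\xi<\xi(x_\xi)\}$, hence for at most $T-1$ indices $j$.

Fix the random choices and run the algorithm on $G_0$. For all but $N(T-1)$ indices $j$, the run on $G_j$ is identical and has the same output $x$. This output can be $\varepsilon$-optimal for $G_j$ only if $x\in G_j\setminus G_0$. By the claim with $C=\{x\}$, that holds for at most $T-1$ indices. So the algorithm succeeds on at most $(N+1)(T-1)$ of the $R$ instances. Now average over the random choices. ■

### 3.2. Mixing

Call a matrix *$H$-dense* if it is the mean of at least $e^{-H}k!$ distinct permutation matrices of order $k$. We use the following theorem of Carlen, Lieb and Loss [5]: a matrix of order $k$ with columns $c_1,\dots,c_k$ satisfies

$$|\operatorname{per}(c_1,\dots,c_k)|\le\frac{k!}{k^{k/2}}\prod_{j=1}^k\|c_j\|_2.\tag{3}$$

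LEMMA 4. *Let $L\ge6$ be an integer, let $H\le k^{1-5/L}/30$, and put $U=2L^2H/\log k$. Let $P=P_L\cdots P_1$ be a product of $H$-dense matrices. Then there are vectors $u,v\ge0$, each with sum at most $U$, such that*

$$kP_{ij}\ge1-u_i-v_j-\frac1k\qquad\text{for all }i,j.\tag{4}$$

*Proof.* Consider one factor $P_l$, arising from a set $\Sigma$ of permutations. Put

$$x_{ij}=k(P_l)_{ij}=k\Pr_{\sigma\in\Sigma}[\sigma(i)=j].$$

The columns of the matrix $(\sqrt{x_{ij}})$ have norm $\sqrt k$, so its permanent is at most $k!$ by (3). Hence the mean of $\prod_i\sqrt{x_{i\sigma(i)}}$ over $\Sigma$ is at most $e^H$. Jensen's inequality gives $\sum_{i,j}(P_l)_{ij}\log x_{ij}\le2H$. With $\psi(x)=x\log x-x+1\ge0$, this reads

$$\sum_{i,j}\psi(x_{ij})\le2kH.\tag{5}$$

Let $K=e^2k^{1/L}$, and obtain $R_l$ from $P_l$ by setting to zero the entries with $x_{ij}>K$. For $x>K$ we have $\psi(x)\ge x(1+(\log k)/L)$. By (5), the deleted entries have sum at most $2LH/\log k$.

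For $0\le x\le K$ we have $(x-1)^2\le2K\psi(x)$, because $\psi(1)=\psi'(1)=0$ and $\psi''\ge1/K$ on $(0,K]$. For $x>K$ we have $1\le2K\psi(x)$. Let $\mathbf 1$ be the all-ones vector. In the Frobenius norm, (5) gives

$$\Big\|R_l-\frac1k\mathbf 1\mathbf 1^{\mathsf T}\Big\|_F^2\le\frac{4KH}{k}\le k^{-4/L}.$$

So the second singular value of $R_l$ is at most $k^{-2/L}$. The first is at most 1, since $R_l$ is nonnegative with row and column sums at most 1.

The operator norm of the second exterior power $\wedge^2R_l$ is the product of these two singular values. Exterior powers are multiplicative, so $M=R_L\cdots R_1$ satisfies $\|\wedge^2M\|\le k^{-2}$. Apply this to $e_i\wedge\mathbf 1$ and $e_j\wedge\mathbf 1$, where $e_i,e_j$ are unit coordinate vectors. Both have norm at most $\sqrt k$, so

$$\big|M_{ij}\,(\mathbf 1^{\mathsf T}M\mathbf 1)-(M\mathbf 1)_i(M^{\mathsf T}\mathbf 1)_j\big|\le1/k.\tag{6}$$

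Put $u=\mathbf 1-M\mathbf 1$ and $v=\mathbf 1-M^{\mathsf T}\mathbf 1$. These vectors are nonnegative, and each has sum

$$\mathbf 1^{\mathsf T}(P-M)\mathbf 1=\sum_{l=1}^L\mathbf 1^{\mathsf T}P_L\cdots P_{l+1}(P_l-R_l)R_{l-1}\cdots R_1\mathbf 1\le\sum_{l=1}^L\mathbf 1^{\mathsf T}(P_l-R_l)\mathbf 1\le U.$$

Finally, $P\ge M\ge0$ entrywise and $\mathbf 1^{\mathsf T}M\mathbf 1\le k$. Thus (6) gives $kP_{ij}\ge(1-u_i)(1-v_j)-1/k$, which implies (4). ■

The next result turns this estimate into an exact majorization. That is why no continuity of $g$ will be needed.

PROPOSITION 5. *Under the hypotheses of Lemma 4, $Py\prec y^{(m)}$ for every $y\in\mathbb R^k$ and every integer $m\ge2U+1$.*

*Proof.* Since $P$ is doubly stochastic, we may assume $k>2m$. For index sets $A,B$ of sizes $a,b$, write $P(A,B)=\sum_{i\in A,j\in B}P_{ij}$. We first show that

$$P(A,B)\ge\frac{(a-m)(b-m)}{k-2m}\qquad\text{if }m\le a,b\le k-m.\tag{7}$$

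Replacing both sets by their complements adds $k-a-b$ to both sides, so assume $a+b\le k$. Summing (4) and using $ab/k\le(a+b)/2$, we obtain

$$kP(A,B)\ge ab-(U+\tfrac12)(a+b)\ge ab-\tfrac m2(a+b).$$

Put $a'=a-m$, $b'=b-m$ and $k'=k-2m$. Since $a'+b'\le k'$, we have $a'b'\le k'(a'+b')/4$. Hence

$$k\,\frac{a'b'}{k'}=a'b'+2m\frac{a'b'}{k'}\le a'b'+\tfrac m2(a'+b')=ab-\tfrac m2(a+b),$$

which proves (7).

Property (7) survives a permutation of the columns, so we may assume $y_1\ge\dots\ge y_k$. Let $S$ consist of the first $m$ and last $m$ indices, and let $A_0$ consist of the last $a$ indices. We claim that, for $|A|=a$ and $B=\{1,\dots,b\}$,

$$\mathbf 1_A^{\mathsf T}P\,\mathbf 1_B\ge\mathbf 1_{A_0}^{\mathsf T}\Pi_S\mathbf 1_B.\tag{8}$$

If $m\le a,b\le k-m$, this is (7). Otherwise $\Pi_S$ fixes one of $\mathbf 1_{A_0}$ and $\mathbf 1_B$. The right side is then $\max\{0,a+b-k\}$, and every doubly stochastic matrix satisfies the inequality.

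Now $y$ is a multiple of $\mathbf 1$ plus a nonnegative combination of the vectors $\mathbf 1_{\{1,\dots,b\}}$. By (8), any $a$ coordinates of $Py$ add up to at least the $a$ smallest coordinates of $\Pi_Sy=y^{(m)}$. The total sums agree, so $Py\prec y^{(m)}$. ■

### 3.3. The Converse

THEOREM 6. *Let $g$ be any real-valued symmetric quasiconcave function on a symmetric convex set $D\subseteq\mathbb R^k$, and let $L\ge6$ be an integer. Suppose that a black-box algorithm has error $\varepsilon$ and makes at most $N$ calls, where*

$$H:=\log(2N+2)\le k^{1-5/L}/30.$$

*Then*

$$\delta_m(g)\le L\varepsilon\qquad\text{for every integer }\ m\ge\frac{4L^2H}{\log k}+1.$$

*Proof.* Let $y\in D$. Consider its $k!$ permuted copies, with $a=g(y)$ and $T=\lceil k!/(2N+2)\rceil$. Since $(N+1)(T-1)<k!/2$, the hypothesis on the means in Lemma 3 must fail. So there is an $H$-dense matrix $P_1$ with $g(P_1y)\le g(y)+\varepsilon$.

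Apply the same argument to $P_1y\in D$, and continue. After $L$ steps, $g(P_L\cdots P_1y)\le g(y)+L\varepsilon$. Proposition 5 and (1) give

$$g(y^{(m)})\le g(P_L\cdots P_1y)\le g(y)+L\varepsilon.\qquad\blacksquare$$

For positive $g$, applying the theorem to $\log g$ gives the corresponding statement for approximation ratios.

COROLLARY 7. *For each $k\ge2$, let $g_k$ be symmetric and quasiconcave on a symmetric convex set $D_k\subseteq[0,1]^k$, with Lipschitz constant $k^{O(1)}$. The following are equivalent.*

*(i) For every $\varepsilon>0$, black-box algorithms attain error $\varepsilon$ with a number of calls polynomial in $k$.*

*(ii) $\lim_{m\to\infty}\sup_k\delta_m(g_k)=0$.*

*(iii) For every $\varepsilon>0$, algorithm AVG, with suitable parameters, finds an $\varepsilon$-optimal point of every instance of $(SQM)$ with objective $g_k$ using a number of convex programs polynomial in $k$.*

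*The implication (i) $\Rightarrow$ (ii) needs neither the Lipschitz bound nor the bound on $D_k$.*

*Proof.* Proposition 1 gives (ii) $\Rightarrow$ (iii), and (iii) $\Rightarrow$ (i) is clear. Suppose that $k^c$ calls suffice for error $\varepsilon$. Then $H\le(c+2)\log k$. For all $k$ beyond some $k_0$, Theorem 6 with $L=6$ gives $\delta_m(g_k)\le6\varepsilon$ whenever $m\ge144(c+2)+1$. For $k\le k_0$ we have $\delta_m(g_k)=0$ once $2m\ge k_0$. This proves (ii). ■

REMARK 8. The description extends beyond polynomial complexity. Under the assumptions of Proposition 1, let $N(\varepsilon)$ be the least number of calls that attains error $\varepsilon$. Let $m(\varepsilon)$ be the least $m$ with $\delta_m(g)\le\varepsilon$. Theorem 6 and Proposition 1 give

$$\min\Big\{\frac{k^{1-5/L}}{30},\ \frac{m(L\varepsilon)-2}{4L^2}\log k\Big\}\le\log(2N(\varepsilon)+2),\qquad N(\varepsilon)\le\Big(k\Big(1+\frac{2\lambda}{\varepsilon}\Big)\Big)^{2m(\varepsilon/2)+1}.$$

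The constants are not optimized, and the lower bound is informative only for large $k$.

## 4. Exact Exponents

For a smaller class of objectives, the constant factors of Theorem 6 can be removed. The lower bound then also extends to explicitly given polytopes.

### 4.1. Stable Objectives

Fix $\Lambda>0$. Let $\Delta$ be the set of finitely supported sequences $p$ with entries in $[0,1]$ and sum $|p|\le\Lambda$. A symmetric quasiconcave function $h:\Delta\to\mathbb R$ is *stable* if

$$|h(p)-h(p')|\le\omega\Big(\|p-p'\|_\infty+\big||p|-|p'|\big|\Big)\tag{9}$$

for some nondecreasing $\omega$ with $\omega(0^+)=0$. We consider $(SQM)$ in case (A), with $g$ the restriction of $h$ to the first $k$ coordinates.

For $\theta\in\Delta$ arranged in nonincreasing order, put $\tau=\sum_{i>m}\theta_i$ and

$$h_m(\theta)=\lim_{j\to\infty}h\big(\theta_1,\dots,\theta_m,\underbrace{\tau/j,\dots,\tau/j}_{j}\big),\qquad\varepsilon_m(h)=\sup_{\theta\in\Delta}\big(h_m(\theta)-h(\theta)\big).$$

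The limit exists by (9), and the sequence defining it is nondecreasing by (1).

Both lower bounds below use the same construction. Let $m\ge0$ and $0<\varepsilon<\varepsilon_m(h)$. By (9), we can choose a rational $\theta\in\Delta$ with nonzero entries $\theta_1\ge\dots\ge\theta_r$, and a rational $\gamma\in(0,1)$, such that

$$h_m(\theta)-\omega((m+1)\gamma)>h(\theta)+\varepsilon.\tag{10}$$

Necessarily $r>m$. Let $\mu=(\mu_1,\dots,\mu_r)$ be probability vectors on a finite set of *labels*. Let $p(\mu)\in\Delta$ have the coordinates $\theta_i\mu_i(a)$. Call $\mu$ *$\gamma$-diffuse* if

$$\mu(X):=\sum_{(i,a)\in X}\mu_i(a)\le m+\gamma|X|$$

for every set $X$ of pairs $(i,a)$. This inequality is automatic when $|X|\ge r/\gamma$.

LEMMA 9. *If $\mu$ is $\gamma$-diffuse, then $h(p(\mu))>h(\theta)+\varepsilon$.*

*Proof.* Put $\Theta_j=\sum_{i\le j}\theta_i$. The sum of any $j$ coordinates of $p(\mu)$ has the form $\sum_i c_i\theta_i$ with $0\le c_i\le1$ and $\sum_ic_i\le\min\{j,m+\gamma j\}$. It is therefore at most $\min\{\Theta_j,\Theta_m+\gamma j\}$.

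This bound is concave and nondecreasing in $j$. It equals $\Theta_j$ for $j\le m$, and it eventually equals $|\theta|$. Its increments thus form a nonincreasing sequence $p'\in\Delta$ with $p(\mu)\prec p'$. The first $m$ entries of $p'$ are $\theta_1,\dots,\theta_m$, and the others are at most $(m+1)\gamma$. By (1) and (9),

$$h(p(\mu))\ge h(p')\ge h_m(\theta)-\omega((m+1)\gamma).$$

Now use (10). ■

The labels come from a Reed–Solomon code. Fix a field $\mathbb F$ of size $2^b\ge r$ and distinct elements $\alpha_1,\dots,\alpha_r\in\mathbb F$. For $\kappa\ge1$, a *word* is a tuple $w=(w_1,\dots,w_\kappa)$ of polynomials of degree at most $m$ over $\mathbb F$. Its $i$-th label is

$$w(\alpha_i)=(w_1(\alpha_i),\dots,w_\kappa(\alpha_i))\in\mathbb F^\kappa.$$

There are $Q=2^{b\kappa}$ labels and $Q^{m+1}$ words. Prescribing the labels at any $m+1$ indices $i$ determines exactly one word, by interpolation in each component separately.

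Say that $X$ *captures* $w$ if $(i,w(\alpha_i))\in X$ for more than $m$ indices $i$. Then

$$X\text{ captures at most }|X|^{m+1}\text{ words.}\tag{11}$$

Let $\mu^w$ consist of the point masses at the labels of $w$. The vector $p(\mu^w)$ is a permutation of $\theta$ padded with zeros.

THEOREM 10. *Let $h$ be stable, $m\ge0$ and $\varepsilon>0$.*

*(i) If $\varepsilon>\varepsilon_m(h)$, then $O(k^m)$ convex programs suffice to find an $\varepsilon$-optimal point.*

*(ii) If $\varepsilon<\varepsilon_m(h)$, then every black-box algorithm with error $\varepsilon$ needs $\Omega(k^{m+1})$ calls.*

*Thus the complexity is $\Theta(k^m)$ when $m\ge1$ and $\varepsilon_m(h)<\varepsilon<\varepsilon_{m-1}(h)$. The constants depend on $h$, $m$ and $\varepsilon$.*

*Proof.* (i) Let $k>m$. Modify AVG to use sets $S$ of size $m$, and to confine the sum of the remaining functions, rather than their mean, to intervals of length $1/q$. This takes at most $(kq)^m\lceil\Lambda q\rceil$ programs.

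Let $S$ index the $m$ largest coordinates of $F(x^*)$. As in Proposition 1, one of the programs returns a point $x$ with $f_0(x)\le f_0(x^*)$ and

$$h(F(x))\le h(\Pi_SF(x^*))+\omega\big(\tfrac{m+2}q\big)\le h_m(F(x^*))+\omega\big(\tfrac{m+2}q\big).$$

A sufficiently large $q$, independent of $k$, gives error at most $\varepsilon$.

(ii) Choose the largest $\kappa$ with $rQ\le k$, so that $Q=\Omega(k)$. Put $T=\lceil r/\gamma\rceil^{m+1}$, and let $\mu$ be the mean of $\mu^w$ over $T$ distinct words. For $|X|<r/\gamma$, (11) gives

$$\mu(X)\le m+r|X|^{m+1}/T\le m+\gamma|X|.$$

So $\mu$ is $\gamma$-diffuse. By Lemma 9, Lemma 3 applies to the $Q^{m+1}$ points $p(\mu^w)$ when $k$ is large. Since $T$ is independent of $k$, the result follows. ■

### 4.2. Explicit Polytopes

An algorithm that reads the constraints can generate cuts or lifted relaxations, so Definition 2 does not cover it. To treat such algorithms we use SETH [12]. It states that for every $\rho>0$ there is a $d$ such that satisfiability of $d$-CNF formulas in $s$ variables cannot be decided in time $O(2^{(1-\rho)s})$.

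Below, $\ell$ is the length of the input, with matrices listed by their nonzero entries.

THEOREM 11. *Assume SETH. Let $h$ be stable, $m\ge1$, $0<\varepsilon<\varepsilon_m(h)$ and $0<\eta\le1$. Then no deterministic algorithm finds an $\varepsilon$-optimal point in time $O(\ell^{\,m+1-\eta})$ for all instances in which $f_0=0$, $F$ is a rational linear map, and $G$ is a polytope given by rational linear constraints.*

*Proof.* Let $\Phi$ be a $d$-CNF formula in $s$ variables. Split the variables, padding if necessary, into $\kappa=\lceil s/(b(m+1))\rceil$ blocks of $b(m+1)$ bits. Read each block as the coefficients of a polynomial over $\mathbb F$. Assignments are then identified with words. We may assume $Q\ge2/\gamma$.

Let $\mathcal J$ be the family of nonempty sets of at most $d\lceil2r/\gamma\rceil^{m+1}$ blocks. For $J\in\mathcal J$, let $W_J$ be the set of assignments to the blocks in $J$ that satisfy every clause lying entirely in those blocks. An element $u\in W_J$ has labels $u(\alpha_i)\in\mathbb F^J$.

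The polytope $G$ has nonnegative variables $\sigma$, $\nu_i(a)$, $\mu_i(a)$ and $\pi_J(u)$. Its constraints are

$$\sigma\le1,\qquad\sum_a\nu_i(a)=\sigma,\qquad\mu_i(a)=\nu_i(a)+\frac{1-\sigma}Q,$$

together with local consistency constraints of Sherali–Adams type [21]:

$$\sum_{a:\ a_J=c}\nu_i(a)=\sum_{u\in W_J:\ u(\alpha_i)=c}\pi_J(u)\qquad(1\le i\le r,\ J\in\mathcal J,\ c\in\mathbb F^J).\tag{12}$$

Each $\pi_J$ has sum $\sigma$, so $G$ is bounded. It is nonempty, since $\sigma=0$ is allowed. Take $F=p(\mu)$, so that $k=rQ$. For fixed $d$, the construction time and the length $\ell$ are at most $2^{s/(m+1)}s^{O(1)}$.

Suppose that $w$ satisfies $\Phi$. Take $\sigma=1$ and $\nu=\mu=\mu^w$, and let $\pi_J$ be the point mass at $w_J$. This point is feasible and has value $h(\theta)$. By Lemma 9, no $\varepsilon$-optimal point has a $\gamma$-diffuse $\mu$.

Suppose that $\Phi$ is unsatisfiable. We show that every feasible $\mu$ is $(\gamma/2)$-diffuse. It suffices to consider $|X|<2r/\gamma$. Each word captured by $X$ violates some clause. By (11), a single $J\in\mathcal J$ contains the blocks of one violated clause for every captured word.

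For $u\in W_J$, let $I(u)$ be the set of indices $i$ for which some $(i,a)\in X$ has $a_J=u(\alpha_i)$. If $|I(u)|>m$, choose such labels $a$ at $m+1$ of these indices and interpolate them. This gives a captured word $w$. Uniqueness of interpolation in each block gives $w_J=u$. Then $u$ violates a clause lying in $J$, which is impossible. Hence $|I(u)|\le m$, and (12) yields

$$\nu(X)\le\sum_{u\in W_J}|I(u)|\,\pi_J(u)\le m,\qquad\mu(X)\le m+\frac{|X|}Q\le m+\frac\gamma2|X|.$$

Given an $\varepsilon$-optimal point, consider the maximum of $\mu(X)-m-\frac34\gamma|X|$ over $1\le|X|\le r/\gamma$. It exceeds $\gamma/4$ if $\Phi$ is satisfiable, and it is at most $-\gamma/4$ otherwise. The two cases can be told apart by scanning the coordinates of $\mu$ to constant precision.

An algorithm as in the statement would therefore decide satisfiability in time $2^{(1-\eta/(m+1))s}s^{O(1)}$ for every fixed $d$. This contradicts SETH. ■

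## 5. Multiplicative Programs

We return to $(GCMP)$, the minimization of $f_0+\prod_{i=1}^kf_i$, with convex factors satisfying $0\le f_i\le1$ on $G$. If only bounds $0\le f_i\le\overline f_i$ are known, rescaling turns the error $\varepsilon$ below into $\varepsilon\prod_i\overline f_i$.

With $p_i=1-f_i$, the product becomes $h(p)=\prod_i(1-p_i)$. This function is symmetric and quasiconcave. To see that it is stable for every $\Lambda$, write

$$h(p)=e^{-|p|}\prod_i\chi(p_i),\qquad\chi(x)=(1-x)e^x.$$

On $[0,1]$ we have $0\le\chi\le1$ and $|\chi'(x)|\le ex$. Hence

$$|h(p)-h(p')|\le\big||p|-|p'|\big|+2e\Lambda\|p-p'\|_\infty.$$

Moreover, $h_m(\theta)=\prod_{i\le m}(1-\theta_i)\exp(-\sum_{i>m}\theta_i)$. Let $\bar\varepsilon_m$ be the supremum of $\varepsilon_m(h)$ over all $\Lambda$.

LEMMA 12. *We have*

$$\bar\varepsilon_m=\sup_{j\in\mathbb N,\ 0\le x\le1}(1-x)^m\big(e^{-jx}-(1-x)^j\big).$$

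*In particular $\bar\varepsilon_0=1/e$, and for $m\ge1$,*

$$\frac1{2e^2(m+1)}<\bar\varepsilon_m\le\frac1{2e^2m}.\tag{13}$$

*Proof.* Put $x=\theta_{m+1}$. Lowering $\theta_1,\dots,\theta_m$ to $x$ does not decrease $h_m(\theta)-h(\theta)$. This difference is convex in each remaining coordinate, so each can be moved to $0$ or $x$ without decreasing it. This proves the formula.

For $m=0$, the expression is at most $e^{-jx}-\max\{0,1-jx\}\le1/e$, with equality at $j=x=1$.

Let $m\ge1$, $0<x<1$ and $t=-\log(1-x)$. We have $je^{-js}\le1/(es)$ for $s>0$, and $t\le2\sinh(t/2)=xe^{t/2}$. Therefore

$$e^{-jx}-e^{-jt}=\int_x^tje^{-js}\,ds\le\frac1e\log\frac tx\le\frac t{2e}.$$

The upper bound follows from $te^{-mt}\le1/(em)$.

For the lower bound, take $j=m+1\ge2$ and $x=1/j$, and put $a=\frac1{2j}+\frac1{3j^2}$. Then $(1-x)^m>1/e$ and $(1-x)^j\le e^{-1-a}$. Finally, $1-e^{-a}\ge a-a^2/2>1/(2j)$. ■

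The parametric function of [13] is

$$\varphi(t)=\min_{x\in G}\Big\{f_0(x)+\Big(\frac1k\sum_{i=1}^kt_if_i(x)\Big)^k\Big\},\qquad t>0,\quad\prod_it_i=1.$$

THEOREM 13. *Let $m\ge1$ and $\bar\varepsilon_m<\varepsilon<\bar\varepsilon_{m-1}$. Then $|m-1/(2e^2\varepsilon)|<1$, and the following hold for $(GCMP)$ with factors in $[0,1]$, with constants depending on $\varepsilon$.*

*(i) An $\varepsilon$-optimal point can be found with $O(k^m)$ evaluations of $\varphi$, at vectors $t$ having all but at most $m$ coordinates equal.*

*(ii) Every black-box algorithm with error $\varepsilon$ needs $\Omega(k^m)$ calls.*

*(iii) If $m\ge2$ and SETH holds, no deterministic algorithm attains error $\varepsilon$ in time $O(\ell^{\,m-\eta})$ for any $\eta>0$. This is so even for $f_0=0$, affine factors and an explicit polytope.*

*Proof.* The estimate of $m$ follows from (13). Parts (ii) and (iii) follow from Theorems 10 and 11, applied with $m-1$ in place of $m$ and with $\Lambda$ sufficiently large.

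For (i), let $k>m$. Consider all $z\in\{1/q,\dots,1\}^k$ with at most $m$ coordinates different from 1. There are at most $(kq)^m$ of them. For each, evaluate $\varphi$ at $t_i=(\prod_jz_j)^{1/k}/z_i$. By the arithmetic–geometric mean inequality, the minimizer $x$ satisfies $f(x)\le\varphi(t)$.

Let $y=F(x^*)$, and let $S$ index its $m$ smallest coordinates. Round $y_i$ up to the grid to obtain $z_i$ for $i\in S$, and set $z_i=1$ otherwise. Using $s\le e^{s-1}$, we get

$$\Big(\frac1k\sum_it_iy_i\Big)^k\le\Big(\prod_iz_i\Big)\exp\sum_i\Big(\frac{y_i}{z_i}-1\Big)\le\Big(\prod_{i\in S}z_i\Big)\exp\sum_{i\notin S}(y_i-1)\le\prod_iy_i+\bar\varepsilon_m+\frac mq.$$

Thus $\varphi(t)\le f^*+\varepsilon$ once $q\ge m/(\varepsilon-\bar\varepsilon_m)$. ■

Theorem 6 shows how much this conclusion depends on the way error is measured.

EXAMPLE 14. Let $g_k(y)=(\prod_iy_i)^{1/j}$ on $[0,1]^k$, where $j=j_k\le k/2$ is a positive integer. If $j_k$ is bounded, Theorem 13 gives black-box algorithms with polynomially many calls for every fixed error, because $(a+\varepsilon)^{1/j}\le a^{1/j}+\varepsilon^{1/j}$.

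Conversely, let $y$ have $j$ coordinates equal to $1/2$ and the others equal to 1, so that $g_k(y)=1/2$. Let $m\le j/2$. Among the coordinates that are averaged in $y^{(m)}$, each of the $j-m$ halves can be paired with a 1. Averaging these pairs first and using (1), we find

$$g_k(y^{(m)})\ge\tfrac12(9/8)^{1-m/j}>0.53.$$

Hence $\delta_m(g_k)>0.03$. If $j_k$ is unbounded, Theorem 6 with $L=6$ excludes polynomially many calls already for $\varepsilon=1/200$. So polynomially many calls suffice for every fixed error if and only if $j_k$ is bounded.

The general converse is proved only in the black-box model, and Theorem 11 covers only stable objectives. We do not know whether, under a standard complexity hypothesis, condition (ii) of Corollary 7 is also necessary for a polynomial-time approximation scheme on explicit polytopes.
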